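\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\renewcommand{\H}{\mathbb{H}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fnr}{\mathrm{FNR}}
\newcommand{\wfnr}{\overline{\mathrm{FNR}}}
\newcommand{\IND}[1]{\mathbb{I}\{#1\}}

\begin{document}
\title{The Exact Price of Sequential Multiple Testing:\\ A Concave Majorant Formula under Marginal FDR Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a stream of $n$ hypotheses with independent P-values. Among them, $s\le n/2$ are false, sit at arbitrary positions, and have P-values with a common concave distribution function. Let $f(x)$ be the false non-discovery rate (FNR) of the static oracle threshold at level $q\in[1/n,1/2]$, as a function of $x=(1-q)(n-s)/(qs)$, and let $f^*$ be the least concave majorant of $f$. We show that the minimax FNR of online procedures controlling the marginal FDR is asymptotic to $f^*(x)$. This holds when $sf^*(x)\gg(\log n)^5$ and either $s/n\to0$ or the alternative is fixed with density vanishing at $1$. The bound is attained by a new randomized rule, which also controls the FDR and uses neither $s$ nor the alternative. If only the FDR is controlled, the lower bound holds up to a factor $(1-q)/8$. It holds with the exact constant in the sparse normal model, for signals between the selection boundary and the noise maximum and for small, slowly varying $q$. In the sparse double-exponential model, above the critical signal size, $f^*(x)$ is between two and four times $f(x)$, and there is a range where LORD and LOND have vanishing power while the new rule has vanishing FNR.
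\end{abstract}

\section{Introduction}

In many applications of multiple testing the hypotheses form a stream $\H_1,\H_2,\dots$, and each must be accepted or rejected for good as soon as its P-value is seen. \citet{CA} examined whether this costs any power. In a sparse location mixture, they showed that the LORD method of \citet{JM15} reaches the same selection boundary as the static method of \citet{BH} (BH). Their result is of first order, and their signals are placed at random.

We ask how far it extends when the FNR is computed to its exact constant and the signals are placed arbitrarily. For independent P-values, a concave alternative and marginal FDR control, the answer is a formula: \emph{the online minimax FNR is the least concave majorant of the static FNR}. We prove a finite-sample lower bound that applies to every online procedure, and we construct a procedure that matches it under the growth conditions of Corollary~\ref{cor:main}. Thus testing online is free exactly where the static curve touches its majorant. Under FDR control alone we obtain the minimax FNR up to a universal factor, and exactly for generalized Gaussian noise with exponent $\gamma>1$ in the range of Theorem~\ref{thm:gg}. We do not determine the exact constant under FDR control alone for a general alternative.

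\subsection{The risk of an online procedure}

Let $P_i$ be the P-value for $\H_i$. An online procedure outputs $R_i\in\{0,1\}$, with $R_i=1$ for a rejection, as a function of $P_1,\dots,P_i$ and of external randomization. Let $\F\subset[n]$ index the false nulls, also called signals. Let $D(k)$ and $V(k)$ be the numbers of discoveries and of false discoveries among the first $k$ hypotheses. The procedure controls the FDR at level $q$ if
\begin{equation}\label{fdr}
\E\big[V(k)/(D(k)\vee1)\big]\le q\quad\text{for all }k\le n\text{ and all }\F\subset[n].
\end{equation}
Following \citet{FS}, it controls the marginal FDR (mFDR) with offset $w\ge1$ if
\begin{equation}\label{mfdr}
\E V(k)\le q\,\big(\E D(k)+w\big)\quad\text{for all }k\le n\text{ and all }\F\subset[n].
\end{equation}
For $|\F|=s$, the FNR is the expected fraction of signals that are not rejected, and we are interested in its worst case over the arrangement:
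\[
\fnr(\F)=\frac1s\sum_{i\in\F}\P(R_i=0),\qquad \wfnr=\max_{|\F|=s}\fnr(\F).
\]

\begin{rem}\label{rem:final}
For an online procedure, \eqref{fdr} or \eqref{mfdr} at $k=n$ implies the same at every $k$. Indeed, making all hypotheses after the $k$-th true changes no earlier decision and only adds false discoveries. So the price computed below is due to the decisions being irrevocable, and not to monitoring the error rate at intermediate times.
\end{rem}

\subsection{More related work}

The static problem is well understood. The oracle threshold that we use as a benchmark goes back to \citet{GW}. The selection boundary in the sparse model is due to \citet{AC}, rates for threshold procedures to \citet{RRJW}, and the sharp transition to \citet{ACR}. For a fixed mixture, \citet{NW} show that the optimal FDR--FNR curve is the greatest convex minorant of the mFDR--mFNR curve. Their envelope comes from the statistician randomizing the level. Ours goes the other way, and comes from nature varying the density of signals over time, somewhat as concave majorants arise in repeated games \citep{AM}.

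Online procedures include alpha-investing \citep{FS}, LOND and LORD \citep{JM15,JM18}, LORD++ \citep{RYWJ} and SAFFRON \citep{RZWJ}. \citet{GSW} use estimated local false discovery rates in time-varying mixtures. The closest lower bound that we know is that of \citet{HZKW}. They show that, for a Lipschitz alternative, deterministic rules with summable levels miss a constant fraction of the signals when these fill the second half of the stream. Their bound does not cover randomized procedures and does not identify the constant. We are not aware of an earlier determination of the minimax FNR over all online procedures.

Our procedure borrows several ingredients. Investing a fraction of the current wealth is already in \citet{FS}; see also \citet{ZWRZ}. Charging only for large P-values is the idea of SAFFRON. Randomized levels appear in \citet{XR}, and \citet{HZKW} keep the internal state of a procedure separate from its randomized decisions. The proof of FDR control uses the monotonicity argument of \citet{JM18} and \citet{RYWJ}. What we add is the fractional reward, and an analysis through the logarithm of the wealth that is exact for every arrangement of the signals.

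\subsection{Content}

Section~\ref{sec:methods} describes the procedures and Section~\ref{sec:models} the models. The lower bounds, the matching upper bound and two examples are in Section~\ref{sec:perf}. Section~\ref{sec:proofs} contains the proofs. Throughout, $C$ denotes an absolute constant that may change from line to line.

\section{Methods}\label{sec:methods}

\subsection{LORD and LOND}

Both methods start from $\lambda_i\ge0$ with $\sum_i\lambda_i=q$ and reject $\H_i$ when $P_i\le\alpha_i$. In the versions studied by \citet{CA}, LORD takes $\alpha_i=\lambda_{i-l}$, where $l$ is the time of the last discovery ($l=0$ if there is none), and LOND takes $\alpha_i=\lambda_i(D(i-1)+1)$.

\subsection{The LOFD method}

We call our method LOFD, for Levels based On Fractional Discoveries. It has one parameter, $\eta\in(0,1/10]$. Put
\[
q'=\frac{q}{(1+\eta)^2},\qquad h_i=\eta^2\wedge\frac{\log(3i)}{\eta i},\qquad W_1=\frac\eta2 .
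\]
At step $i$, given the wealth $W_i$, set
\[
\alpha_i=q'h_i\,(W_i\vee\eta^{-1}),\qquad \pi_i=1\wedge\eta W_i .
\]
If $P_i\le\alpha_i$, reject $\H_i$ with probability $\pi_i$, using a fresh coin. Otherwise accept it. Whatever the coin shows, update
\begin{equation}\label{update}
W_{i+1}=(1-h_ic_i)W_i+g_i+\frac{\eta}{(i+1)(i+2)},\qquad
g_i=\pi_i\IND{P_i\le\alpha_i},\quad c_i=\frac{\IND{P_i>1-\eta}}{\eta}.
\end{equation}
When the wealth is low, the method tests at a level that it could not afford, rejects with a small probability, and is credited with that fraction of a discovery. The wealth can therefore grow before any rejection has been made.

\begin{prp}\label{prp:control}
Suppose the P-values are independent and $\P(P_i\le t)\le t$ for every true null, with arbitrary distributions for the signals. Then LOFD satisfies \eqref{fdr}, and \eqref{mfdr} with $w=1$, for every $n$.
\end{prp}

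\section{Models}\label{sec:models}

\subsection{Concave alternatives and the static curve}

From now on the P-values are independent. They are uniform under the null, and those of the signals have a continuous concave distribution function $F$ on $[0,1]$ with $F(0)=0$. We set $F(t)=1$ for $t>1$. We always assume $1\le s\le n/2$ and $q\le1/2$, and write
\[
\eps=\frac sn,\qquad \kappa=\frac{1-q}{q},\qquad x=\kappa\,\frac{n-s}{s}.
\]
In asymptotic statements $n\to\infty$, and $s$, $q$ and $F$ may depend on $n$.

Rejecting all P-values below a fixed $t$ gives $\E V(n)\le q\E D(n)$ if and only if $F(t)\ge xt$. Accordingly, for $y\ge0$ define
\[
t_y=\max\{t\in[0,1]:F(t)\ge yt\},\qquad f(y)=1-F(t_y).
\]
The static oracle uses the threshold $t_x$ and has FNR equal to $f(x)$, whatever the arrangement. The function $f$ is nondecreasing and vanishes on $[0,1]$. We denote by $f^*$ its least concave majorant on $[0,\infty)$.

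In sparse problems the benchmark $f(x)$ is essentially reached by BH, under the same constraints that we impose on online procedures (see Remark~\ref{rem:final}). We record this standard fact in the form that we need.

\begin{prp}\label{prp:bh}
Let $\eps\le\delta\le1/7$ and $x'=(1+8\delta)x$. Then BH at level $(1-\delta)q$ satisfies \eqref{fdr} and \eqref{mfdr} at $k=n$, with $w=4/(q\delta^4)$, and has
$\wfnr\le f(x')+\exp\{-\delta^2s(1-f(x'))/8\}$.
\end{prp}

\subsection{The generalized Gaussian model}

Let $\Phi$ have density $\phi(z)\propto\exp(-|z|^\gamma/\gamma)$ with $\gamma\ge1$, and let $\bar\Phi=1-\Phi$. The $i$-th statistic $X_i$ has distribution $\Phi$ under the null and $\Phi(\cdot-\mu)$ otherwise, and $P_i=\bar\Phi(X_i)$. Then $F(t)=\bar\Phi(\bar\Phi^{-1}(t)-\mu)$, which is concave because $\phi$ is log-concave. The parameterization of \citet{CA} is
\begin{equation}\label{param}
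s\sim n^{1-\beta},\qquad q=n^{-o(1)},\qquad \mu=(\gamma r\log n)^{1/\gamma},
\end{equation}
with $\beta\in(0,1)$ and $r>0$ fixed. The static selection boundary is $r=\beta$.

\section{Performance analysis}\label{sec:perf}

Write $L=sf^*(x)$. This will be the minimax expected number of missed signals.

\subsection{A lower bound for all online procedures}

\begin{thm}[Lower bound]\label{thm:lower}
Every online procedure that satisfies \eqref{mfdr}, even one that is randomized and knows $n$, $s$ and $F$, has
\[
\wfnr\ge\big(1-9(w/L)^{1/3}\big)f^*(x).
\]
\end{thm}

The hard streams consist of two blocks with different densities of signals. An online procedure can save part of its error budget in the first block and spend it in the second, but it cannot borrow. For one of the two orders, saving is useless, and each block is then as hard as a separate static problem.

\subsection{The performance of LOFD}

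\begin{thm}[Performance bound for LOFD]\label{thm:upper}
Assume $q\ge1/n$, and let $\zeta=(1-F(1-\eta))/\eta$, so that $\zeta\le1$. Then LOFD has
\[
\wfnr\le(1+C\eta+C\eps\zeta)\,f^*(x)+\frac{C(\log n)^2}{\eta^3s}.
\]
\end{thm}

With $\eta$ fixed, LOFD does not use the horizon $n$ either. Letting $\eta\to0$ and combining the two theorems with Proposition~\ref{prp:control} gives our main result.

\begin{cor}\label{cor:main}
Assume that $q\ge1/n$ and $L/(\log n)^5\to\infty$. Assume also that either $\eps\to0$, or $F$ is fixed with $F'(1-)=0$. Let $1\le w=o(L)$. Then the infimum of $\wfnr$ over online procedures satisfying \eqref{mfdr} is
\[
(1+o(1))\,f^*(x),
\]
and LOFD with $\eta=1/\log n$ attains it. The same holds if \eqref{fdr} is required in addition.
\end{cor}

The second case includes the normal model with a fixed shift and a fixed proportion of signals.

\subsection{Control of the FDR alone}

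A procedure that controls only the FDR may incur a large false discovery proportion with a small probability, and this can help even in the static problem \citep{NW}. In the online problem it gains at most a constant factor.

\begin{thm}\label{thm:fdr}
If $L\to\infty$, every online procedure satisfying \eqref{fdr} has
\[
\wfnr\ge(1-o(1))\,\frac{1-q}{8}\,f^*(x).
\]
\end{thm}

\subsection{The double-exponential model}

\begin{prp}\label{prp:laplace}
Let $\gamma=1$, $x\ge2$ and $\rho:=e^\mu/x\ge1$.
\begin{enumerate}
\item[(a)] We have $f(x)=\frac12\big(1-\sqrt{1-1/\rho}\big)$ and $f^*(x)=1/\rho$.
\item[(b)] If each hypothesis is false independently with probability $\eps$, then LORD and LOND, with any sequence $(\lambda_i)$, have $\E D(n)\le e^{2(1+\rho)}$.
\end{enumerate}
\end{prp}

Take $s\sim n^{1-\beta}$, $q=n^{-o(1)}$ and $1+a\le\rho\le n^{1-\beta-a}$ for some fixed $a>0$. By Corollary~\ref{cor:main}, the best online procedure under mFDR control has $\wfnr\sim1/\rho$. By Proposition~\ref{prp:bh} with $\delta=1/\log n$, BH has FNR at most $(1+o(1))f(x)$, with an offset $w=o(L)$. The ratio is
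\[
f^*(x)/f(x)=2\big(1+\sqrt{1-1/\rho}\big)\in[2,4).
\]
Under \eqref{param} with $\beta<r<1$ we have $\rho\to\infty$, so the best online procedure misses four times as many signals as the static oracle.

Part (b) shows that LORD and LOND fall short of this bound even when the order is random. If $1\ll\rho\ll\log n$, they make $n^{o(1)}$ discoveries and their FNR tends to $1$, while the FNR of LOFD tends to $0$.

\subsection{The normal model and other exponents $\gamma>1$}

Here the formula is exact under FDR control alone, which is the criterion of \citet{CA}.

\begin{thm}\label{thm:gg}
Consider the model \eqref{param} with $\gamma>1$ and $r>\beta$. Put
\[
\sigma=\beta\vee2^{-\gamma}r,\qquad \xi=\sigma+(r^{1/\gamma}-\sigma^{1/\gamma})^\gamma,\qquad \theta=\big((r/\sigma)^{1/\gamma}-1\big)^{\gamma-1}\in(0,1].
\]
Assume that $\xi<1$, which is automatic if $r\le1$, and that $q\le\theta\wedge\frac12$. Then the infimum of $\wfnr$ over online procedures satisfying \eqref{fdr} is asymptotic to $f^*(x)$, and
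\[
f^*(x)\sim\Lambda:=x\,t^\circ\,(1-F(t^\circ)),\qquad t^\circ=x^{-1}\wedge\bar\Phi(\mu/2).
\]
LOFD with $\eta=1/\log n$ attains it. If $r<2^\gamma\beta$, then $\Lambda\sim f(x)$. If $r>2^\gamma\beta$, then $\Lambda=x\bar\Phi(\mu/2)^2$ for large $n$, and $\Lambda/f(x)\to\infty$.
\end{thm}

Under these assumptions, in the normal model with $\beta<r<4\beta$, the result of \citet{CA} can be improved all the way: an online procedure matches the static oracle to the exact constant, in every order. With $r>4\beta$, the minimax number of missed signals is asymptotic to $\kappa n\bar\Phi(\mu/2)^2$, which no longer depends on how many signals there are.

\section{Proofs}\label{sec:proofs}

We use two Chernoff bounds for a sum $X$ of independent Bernoulli variables and $\delta\in(0,1)$. If $\E X\le(1-\delta)k$, then $\P(X\ge k)\le e^{-\delta^2k/2}$. Also, $\P(X\le(1-\delta)\E X)\le e^{-\delta^2\E X/2}$.

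We also need three properties of $f^*$. First, $f^*(y)$ is the supremum of $p_1f(y_1)+p_2f(y_2)$ over all convex combinations $y=p_1y_1+p_2y_2$. Second, being concave and nonnegative, $f^*$ satisfies $f^*(y/c)\ge f^*(y)/c$ for $c\ge1$. Third, it has a supporting line $y\mapsto a+by$ at $x$, with $a,b\ge0$. For $t\in(0,1]$ and $y>F(t)/t$ we have $t_y<t$, since $F(t)/t$ is nonincreasing, and so $1-F(t)\le f(y)\le a+by$. Therefore
\begin{equation}\label{line}
1-F(t)\le a+b\,F(t)/t\quad\text{for all }t\in(0,1],\qquad a+bx=f^*(x).
\end{equation}

\subsection{Random arrangements}

\begin{lem}\label{lem:embed}
Let $\delta\in(0,1)$. Make each of the first $N$ hypotheses a signal independently, with probabilities that may differ. Suppose that the expected number of signals is at most $(1-\delta)s$ and the expected number of true nulls is at most $(1-\delta)(n-s)$. Then any online procedure misses, on average, at most $s\,\wfnr+3/\delta^2$ of these signals.
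\end{lem}

\begin{proof}
Let $S$ be the number of signals drawn. If $S\le s$ and $N-S\le n-s$, the arrangement can be continued to one of length $n$ with exactly $s$ signals, and this does not affect the first $N$ decisions. Given such an arrangement, the expected number of misses is at most $s\,\wfnr$. The complementary event has probability at most $2e^{-\delta^2s/2}$, because $n-s\ge s$. As $\E S^2\le2s^2$, Cauchy--Schwarz bounds its contribution by $2se^{-\delta^2s/4}\le3/\delta^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We may assume $\delta:=(w/L)^{1/3}<1$. Take any convex combination $x/(1+\delta)=p_1y_1+p_2y_2$ with $y_1,y_2\ge0$. For $j=1,2$, let block $j$ consist of $n_j$ hypotheses, each a signal independently with probability $\eps_j$, where
\[
\eps_j=\frac{\kappa}{\kappa+(1+\delta)y_j},\qquad n_j=\big\lfloor(1-\delta)p_js/\eps_j\big\rfloor.
\]
The expected number of signals in block $j$ is $s_j=n_j\eps_j\in[(1-\delta)p_js-1,\,(1-\delta)p_js]$. The expected number of true nulls is $(1+\delta)s_jy_j/\kappa$, and its sum over the two blocks is at most $(1-\delta)sx/\kappa=(1-\delta)(n-s)$. So Lemma~\ref{lem:embed} applies to the blocks in either order.

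Fix an order. The past is independent of the status of $\H_i$ and of $P_i$, so $R_i$ is a randomized test based on $P_i$. Since $F'$ is nonincreasing, the Neyman--Pearson lemma bounds its power by $F$ evaluated at its size. Let $\tau_j$ be the average size over block $j$, with $\tau_j=0$ if the block is empty. By concavity, the expected number of true discoveries in block $j$ is at most $s_jF(\tau_j)$. The expected number of false discoveries is $(1+\delta)s_jy_j\tau_j/\kappa$. Define the concave functions
\[
\Delta_j(t)=s_j\big(F(t)-(1+\delta)y_jt\big).
\]
Condition \eqref{mfdr} reads $\E[D(k)-V(k)]-\kappa\E V(k)\ge-w$. It is linear, so it also holds for a random arrangement. We apply it at the end of each block.

Let $(\tau_1,\tau_2)$ be the average sizes when block 1 comes first, and $(\tau_1',\tau_2')$ those when block 2 comes first. With $A=\Delta_1(\tau_1)+w$ and $A'=\Delta_2(\tau_2')+w$, we obtain
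\[
A\ge0,\qquad \Delta_2(\tau_2)\ge-A,\qquad A'\ge0,\qquad \Delta_1(\tau_1')\ge-A'.
\]
Choose $p\in[0,1]$ with $pA=(1-p)A'$, and let $\bar\tau_j=p\tau_j+(1-p)\tau_j'$. By concavity,
\[
\Delta_1(\bar\tau_1)\ge p(A-w)-(1-p)A'\ge-w,\qquad
\Delta_2(\bar\tau_2)\ge-pA+(1-p)(A'-w)\ge-w.
\]
If $s_jF(\bar\tau_j)\ge w/\delta$, this gives $y_j\bar\tau_j\le F(\bar\tau_j)$, hence $1-F(\bar\tau_j)\ge f(y_j)$. Otherwise $s_j(1-F(\bar\tau_j))\ge s_j-w/\delta$. In both cases
\[
s_j(1-F(\bar\tau_j))\ge s_jf(y_j)-w/\delta.
\]
Now average the expected numbers of misses for the two orders, with weights $p$ and $1-p$. By Lemma~\ref{lem:embed} and the convexity of $1-F$,
\[
s\,\wfnr+\frac3{\delta^2}\ge\sum_js_j(1-F(\bar\tau_j))\ge(1-\delta)s\sum_jp_jf(y_j)-2-\frac{2w}\delta.
\]
The supremum of $\sum_jp_jf(y_j)$ is $f^*(x/(1+\delta))\ge f^*(x)/(1+\delta)$. Hence
$s\,\wfnr\ge(1-2\delta)L-7w/\delta^2=(1-9\delta)L$. \qed

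\subsection{Error control (LOFD): proof of Proposition~\ref{prp:control}}

Put $u_i=\pi_i\alpha_i=q'h_iW_i$. Note that $h_ic_i\le\eta$, and that $W_i$ is a positive function of $P_1,\dots,P_{i-1}$ alone. Fix $k$ and let $m=\sum_{i\le k}g_i$ and $m_i=m-g_i$. The initial wealth and the deterministic terms in \eqref{update} add up to $\eta$, so
\begin{equation}\label{budget}
\sum_{i\le k}u_ic_i\le q'(\eta+m),\qquad W_i\le\eta+\sum_{j<i}g_j.
\end{equation}
For a true null, given the other P-values, $\E g_i\le u_i$ and $\E c_i\ge1$. Thus $\E V(k)\le q'(\eta+\E m)=q'(\eta+\E D(k))$, which gives \eqref{mfdr}.

Given all the P-values, the $R_i$ are independent Bernoulli variables with means $g_i$. A sum $X$ of independent Bernoulli variables satisfies
\[
\E\frac1{1+X}=\int_0^1\E z^X\,dz\le\int_0^1e^{-(1-z)\E X}dz\le\frac1{1\vee\E X}.
\]
By \eqref{budget}, $g_i\le\eta W_i\le\eta(\eta+m_i)$, and so $\eta+m\le(1+\eta)^2(1\vee m_i)$. Therefore
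\[
\E\frac{R_i}{D(k)\vee1}\le\E\frac{g_i}{1\vee m_i}\le(1+\eta)^2\,\E\frac{g_i}{\eta+m}.
\]
Both $g_j$ and $W_{j+1}$ are nondecreasing in $W_j$ and nonincreasing in $P_j$. By induction, $Z=1/(\eta+m)$ is nondecreasing in each $P_i$. For a true null, condition on the other P-values. As functions of $P_i$, the variable $g_i$ is nonincreasing, while $c_i$ and $Z$ are nondecreasing. Chebyshev's association inequality, used twice, gives
\[
\E[g_iZ]\le\E g_i\,\E Z\le u_i\E c_i\,\E Z\le\E[u_ic_iZ].
\]
Summing over the true nulls and using \eqref{budget} bounds the FDR by $(1+\eta)^2q'=q$. \qed

\subsection{The logarithm of the wealth (LOFD)}

In this subsection we fix $\F$ with $|\F|=s$, and assume $q\ge1/n$ and $n\ge\eta^{-3}\log(3n)$. The sequence $(h_i)$ is nonincreasing, and $h_i=\log(3i)/(\eta i)$ for $i\ge n$. Let $\psi_i=1\wedge\alpha_i^{-1}$.

\begin{prp}\label{prp:log}
Under these assumptions,
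\begin{align}
\sum_{i\in\F}\E\Big[\psi_i\frac{F(\alpha_i)}{\alpha_i}\Big]&\le(1+C\eta+C\eps\zeta)\,sx,\label{key1}\\
\sum_{i\in\F}\E\big[(1-\pi_i)F(\alpha_i)\big]&\le C\eta^{-2}(\log n)^2.\label{key2}
\end{align}
\end{prp}

\begin{proof}
Put $Y_i=\IND{P_i\le\alpha_i}/\alpha_i$ and
\[
z_i=g_i/W_i-h_ic_i=h_i(q'Y_i-c_i).
\]
Both $g_i/W_i$ and $h_ic_i$ lie in $[0,\eta]$. Hence $|z_i|\le\eta$ and $z_i^2\le\eta h_i(q'Y_i+c_i)$. By \eqref{update}, $W_{i+1}\ge W_i(1+z_i)$.

Define $\Psi(u)=\log u$ for $u\le1$ and $\Psi(u)=1-1/u$ for $u\ge1$. It is increasing and $C^1$, with $u\Psi'(u)=1\wedge u^{-1}$ and $|\Psi''(u)|\le2/u^2$ for $u\ne1$. Moreover $u_i\Psi'(u_i)=\psi_i$, because either $u_i=\alpha_i$ or both are less than $1$. Since $u_{i+1}\ge(h_{i+1}/h_i)\,u_i(1+z_i)$, Taylor's formula gives
\[
\Psi(u_{i+1})\ge\Psi(u_i)+\psi_iz_i-2z_i^2-\log(h_i/h_{i+1}).
\]
After dividing by $h_i$ and using $\log v\le v-1$,
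\begin{equation}\label{step}
\frac{\Psi(u_{i+1})-\Psi(u_i)}{h_i}+\frac1{h_{i+1}}-\frac1{h_i}\ \ge\ \psi_i(q'Y_i-c_i)-2\eta(q'Y_i+c_i).
\end{equation}

We first sum the left-hand side over $i\le n$. We have $W_i\ge\eta/(i(i+1))$, $\eta h_{n+1}\ge1/(n+1)$ and $q\ge1/n$. So $-C\log n\le\Psi(u_i)\le1$ for all $i\le n+1$. As $1/h_i$ is nondecreasing, summation by parts bounds the sum by $C(\log n)/h_{n+1}\le C\eta n$.

Next we take the expectation of the right-hand side given the past. For a true null, $\E Y_i=\psi_i$ and $\E c_i=1$. The map $v\mapsto v-q'v^2$ is increasing on $[0,1]$, so the expectation is at least $-(1-q')-4\eta$. For a signal, $\E c_i=\zeta\le1$ and $\E Y_i=F(\alpha_i)/\alpha_i\le\psi_iF(\alpha_i)/\alpha_i+1$. The expectation is then at least
\[
(1-2\eta)\,q'\psi_iF(\alpha_i)/\alpha_i-\zeta-4\eta.
\]
Altogether, \eqref{step} yields
\[
(1-2\eta)\,q'\sum_{i\in\F}\E\Big[\psi_i\frac{F(\alpha_i)}{\alpha_i}\Big]\le(1-q')(n-s)+\zeta s+C\eta n.
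\]
This implies \eqref{key1}, since $sx=\kappa(n-s)$, $1/q\le2\kappa$ and $n\le2(n-s)$.

For \eqref{key2}, observe that $g_i/W_i=\eta\IND{P_i\le\alpha_i}$ whenever $\pi_i<1$. So the left-hand side of \eqref{key2} is at most $\eta^{-1}\sum_{i\le n}\E[g_i/W_i]$. Also
\[
\log(W_{i+1}/W_i)\ge z_i-z_i^2\ge(1-\eta)g_i/W_i-(1+\eta)h_ic_i.
\]
Sum over $i\le n$, and use $W_{n+1}/W_1\le2(n+1)/\eta$, $\E c_i\le1$ and $\sum_{i\le n}h_i\le C(\log n)^2/\eta$. This gives $\sum_{i\le n}\E[g_i/W_i]\le C(\log n)^2/\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

If $n<\eta^{-3}\log(3n)$, the last term of the bound exceeds $1$ for a suitable $C$, and there is nothing to prove. Otherwise, given the past, signal $i$ is missed with probability
\[
1-\pi_iF(\alpha_i)=(1-F(\alpha_i))+(1-\pi_i)F(\alpha_i).
\]
We have $1-F(\alpha_i)\le a+b\psi_iF(\alpha_i)/\alpha_i$. This is \eqref{line} when $\alpha_i\le1$, and it is trivial otherwise. By Proposition~\ref{prp:log},
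\[
s\,\fnr(\F)\le as+(1+C\eta+C\eps\zeta)\,bsx+C\eta^{-2}(\log n)^2,
\]
and $a+bx=f^*(x)$ completes the proof. \qed

\subsection{Posterior counts (FDR alone)}\label{sec:post}

Consider an online procedure satisfying \eqref{fdr}. Given $y\ge x$ and $\delta\in(0,1)$, make each of the first $N$ hypotheses a signal independently with probability $\eps'$, where
\[
\eps'=\frac\kappa{\kappa+y},\qquad N=\Big\lfloor\frac{(1-\delta)sx}{y\eps'}\Big\rfloor,\qquad s'=N\eps'.
\]
Then $s'$ is within $1$ of $(1-\delta)sx/y$, and Lemma~\ref{lem:embed} applies. Let $\ell_i=(1-\eps')/(1-\eps'+\eps'F'(P_i))$ be the posterior probability that $\H_i$ is true, and let
\[
\bar V=\sum_{i\le N}R_i\ell_i,\qquad \bar M=\sum_{i\le N}(1-R_i)(1-\ell_i),\qquad \bar S=\sum_{i\le N}(1-\ell_i).
\]
Given the P-values and the randomization, these are the expected numbers of false discoveries, misses and signals. Put $\omega=\bar V/(\bar V+\bar S)$, with $0/0=0$. Since $D(N)\le\bar V+\bar S$, condition \eqref{fdr} and Lemma~\ref{lem:embed} give
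\begin{equation}\label{post1}
\E\omega\le q,\qquad \E\bar M\le s\,\wfnr+3/\delta^2.
\end{equation}
When $\bar S>0$, let $v=\kappa\bar V/\bar S$, so that $\omega=v/(v+\kappa)$.

For $b>0$ and $\lambda=b\kappa/y$, we have $\bar M+\lambda\bar V\ge Z_b:=\sum_{i\le N}\min(1-\ell_i,\lambda\ell_i)$. That is,
\begin{equation}\label{post2}
\bar M\ge Z_b-(b/y)\,v\,\bar S.
\end{equation}
As $\lambda(1-\eps')=b\eps'$ and $F'$ is nonincreasing,
\[
\E Z_b=s'\int_0^1\min(F'(t),b)\,dt=s'\chi(b),\qquad \chi(b):=\min_{t\in[0,1]}\{1-F(t)+bt\}.
\]
Both $Z_b$ and $\bar S$ are sums of independent variables in $[0,1]$, so their variances are at most their means. Hence, if $s'\chi(b)\to\infty$, then $Z_b/(s'\chi(b))\to1$ and $\bar S/s'\to1$ in probability.

\subsection{Proof of Theorem~\ref{thm:fdr}}

Let $Q=\sup_{y\ge x}xf(y)/y$. Since $f$ is nondecreasing, $f(y)\le Q(1+y/x)$ for all $y\ge0$, and so $f^*(x)\le2Q$. Choose $y_0\ge x$ with $xf(y_0)/y_0\ge(1-o(1))Q$. Apply Section~\ref{sec:post} with $y=2y_0$, $\delta=L^{-1/3}$ and $b=y_0f(y_0)$. Then $s'f(y_0)\ge(1-o(1))L/4\to\infty$.

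We claim that $\chi(b)\ge f(y_0)$. For $t\le t_{y_0}$ we have $1-F(t)\ge f(y_0)$. For $t>t_{y_0}$ we have $1-F(t)\ge(1-y_0t)_+\ge f(y_0)-bt$. This proves the claim.

By \eqref{post2} and $\bar M\ge0$, with probability tending to $1$,
\[
\frac{\bar M}{s'f(y_0)}\ge(1-v/2)_+-o(1)\ge J-o(1),\qquad J:=1-\frac{2+\kappa}2\,\omega.
\]
The last inequality is checked separately for $v\le2$ and $v>2$. Now $J\le1$, and $\E J\ge(1-q)/2$ by \eqref{post1}. Thus $\E\bar M\ge(1-o(1))(1-q)L/8$, and we conclude with \eqref{post1}. \qed

\subsection{Proof of Theorem~\ref{thm:gg}}

We have $x=n^{\beta+o(1)}$, $t^\circ=n^{-\sigma+o(1)}$ and $t^\circ(1-F(t^\circ))=n^{-\xi+o(1)}$. Thus $s\Lambda=n^{1-\xi+o(1)}$. Also $\xi<r$, because $\gamma>1$ and $0<\sigma<r$.

The hazard rate $H=\phi/\bar\Phi$ is nondecreasing, and $H(z)\sim z^{\gamma-1}$ as $z\to\infty$. For $t=\bar\Phi(z)$,
\[
\vartheta(t):=-\frac{d\log(1-F(t))}{d\log t}=\frac{tF'(t)}{1-F(t)}=\frac{H(\mu-z)}{H(z)}.
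\]
This is nondecreasing in $t$ and equals $1$ at $t=\bar\Phi(\mu/2)$. Uniformly for $k$ in compact subsets of $(0,\infty)$, we have $\bar\Phi^{-1}(kt^\circ)\sim(\gamma\sigma\log n)^{1/\gamma}$, and therefore
\begin{equation}\label{regvar}
\vartheta(kt^\circ)\to\theta,\qquad 1-F(kt^\circ)\sim k^{-\theta}(1-F(t^\circ)).
\end{equation}

\paragraph{Upper bound.}
Let $\theta^\circ=\vartheta(t^\circ)\le1$. Fix $\delta\in(0,1)$ and define $\tau$ by $F(\tau)=1-\delta$, so that $\tau=n^{-r+o(1)}$. We claim that, for large $n$ and all $y\ge0$,
\begin{equation}\label{affine}
f(y)\le(1-F(t^\circ))\Big(1-\theta^\circ+\frac{\theta^\circ t^\circ y}{1-\delta}\Big).
\end{equation}
Let $t=t_y$. If $t=1$ then $f(y)=0$. If $\tau\le t<1$, then $yt=F(t)\ge1-\delta$. As $\log(1-F)$ is concave in $\log t$,
\[
\frac{1-F(t)}{1-F(t^\circ)}\le(t^\circ/t)^{\theta^\circ}\le1-\theta^\circ+\theta^\circ t^\circ/t,
\]
which gives \eqref{affine}. If $t<\tau$, then $y>(1-\delta)/\tau$, and the right-hand side of \eqref{affine} is at least $n^{r-\xi+o(1)}\ge1$.

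The right-hand side of \eqref{affine} is affine in $y$, so it also bounds $f^*$. Either $xt^\circ=1$ or $\theta^\circ=1$, so its value at $x$ is at most $\Lambda/(1-\delta)$. Hence $f^*(x)\le(1+o(1))\Lambda$. By Theorem~\ref{thm:upper}, LOFD has $\wfnr\le(1+o(1))f^*(x)+o(\Lambda)$.

\paragraph{Lower bound.}
Apply Section~\ref{sec:post} with $y=1/t^\circ$ and $\delta=1/\log n$, so that $s'(1-F(t^\circ))\sim s\Lambda\to\infty$. For fixed $k>0$ take $b=F'(kt^\circ)$. The minimum defining $\chi(b)$ is attained at $kt^\circ$, and \eqref{regvar} gives
\[
\chi(b)\sim(1+\theta)k^{-\theta}(1-F(t^\circ)),\qquad b/y\sim\theta k^{-\theta-1}(1-F(t^\circ)).
\]
So \eqref{post2} becomes
\[
\frac{\bar M}{s\Lambda}\ge(1+o_P(1))(1+\theta)k^{-\theta}-(1+o_P(1))\,\theta k^{-\theta-1}v.
\]
Without the $o_P(1)$ terms, the right-hand side is the tangent at $k$ to the convex function $v\mapsto v^{-\theta}$. Fix $\delta_1>0$. On $[0,\delta_1^{-1/\theta}]$, the maximum of finitely many such tangents exceeds $(3\wedge v^{-\theta})-\delta_1/2$. Beyond that interval, $v^{-\theta}<\delta_1$ and $\bar M\ge0$. Hence, with probability tending to $1$,
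\[
\bar M/(s\Lambda)\ge(3\wedge v^{-\theta})-\delta_1.
\]
Since $q\le\theta\le1$, for $v>0$ we have
\[
v^{-\theta}\ge\frac1{1+\theta(v-1)}=1-\frac{\theta(v-1)}{1+\theta(v-1)}\ge1-\frac{\theta(v-1)}{1+q(v-1)}=1-\frac{\theta(\omega-q)}{q(1-q)}=:J.
\]
The last expression defines $J$ on all outcomes. It satisfies $J\le3$, and $\E J\ge1$ by \eqref{post1}. Therefore $\E\bar M\ge(1-\delta_1-o(1))s\Lambda$. As $\delta_1$ is arbitrary, \eqref{post1} gives $\wfnr\ge(1-o(1))\Lambda$. This applies to LOFD in particular, so $f^*(x)\sim\Lambda$.

\paragraph{Comparison with the oracle.}
For any fixed $\delta$, with $\tau$ as above, we have $x\tau\to0$ because $r>\beta$. So $t_x\ge\tau$ eventually, and thus $t_x=F(t_x)/x\sim1/x$. If $r<2^\gamma\beta$, then $t^\circ=1/x$ eventually, and \eqref{regvar} gives $f(x)\sim\Lambda$. If $r>2^\gamma\beta$, then eventually $t^\circ=1-F(t^\circ)=\bar\Phi(\mu/2)$, and $\Lambda/f(x)=n^{d+o(1)}$ with
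\[
d=\beta+(r^{1/\gamma}-\beta^{1/\gamma})^\gamma-2^{1-\gamma}r.
\]
This is positive by strict convexity of $z\mapsto z^\gamma$. \qed

\subsection{Proof of Proposition~\ref{prp:laplace}}

(a) Here $F(t)=e^\mu t$ for $t\le e^{-\mu}/2$, and $1-F(t)=e^{-\mu}/(4t)$ for $e^{-\mu}/2\le t\le1/2$. So $f(y)=1$ for $y>e^\mu$. For $2\le y\le e^\mu$ we have $t_y\in[e^{-\mu}/2,1/2]$ and $F(t_y)=yt_y$. Thus $f(y)(1-f(y))=ye^{-\mu}/4$ with $f(y)\le1/2$, that is,
\[
f(y)=\tfrac12\big(1-\sqrt{1-ye^{-\mu}}\big)\le ye^{-\mu}/2.
\]
For $1<y<2$ we have $f(y)\le f(2)\le ye^{-\mu}$, and $f=0$ on $[0,1]$. Hence $f(y)\le1\wedge ye^{-\mu}$ for all $y$. Any concave majorant of $f$ is at least $0$ at $0$ and at least $1$ beyond $e^\mu$. Therefore $f^*(y)=1\wedge ye^{-\mu}$.

(b) The P-values are IID with distribution function $G(t)=(1-\eps)t+\eps F(t)\le Kt$, where $K=1+\eps e^\mu$ satisfies $Kq\le1+\rho$. For LOND, $\E[D(i)+1]\le(1+K\lambda_i)\E[D(i-1)+1]$, so $\E D(n)\le e^{1+\rho}$. For LORD, $G(\lambda_i)\le(1-\eps)q+\eps\le3/4$. At the start and after each discovery, the probability that no further discovery is made is at least
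\[
\prod_i(1-G(\lambda_i))\ge\exp\Big\{-2\sum_iG(\lambda_i)\Big\}\ge e^{-2(1+\rho)}.
\]
So $D(n)$ is dominated by a geometric variable with mean at most $e^{2(1+\rho)}$. \qed

\subsection{Proof of Proposition~\ref{prp:bh}}

FDR control under independence is the theorem of \citet{BH}. If $V(n)=j>qD(n)$, then at least $j$ null P-values are below $(1-\delta)j/n$, which has probability at most $e^{-\delta^2j/2}$. Hence $\E[V(n)-qD(n)]\le\sum_jje^{-\delta^2j/2}\le4/\delta^4$.

Let $t=t_{x'}$, and let $X$ be the number of P-values that are at most $t$. Then $\E X\ge s(1-f(x'))$. Also, since $\kappa\ge1/(2q)$ and $\eps\le\delta\le1/7$,
\[
\E X\ge(n-s)t\big(1+(1+8\delta)\kappa\big)\ge(1-\delta)(1+4\delta)\frac{nt}q\ge(1+\delta)\frac{nt}{(1-\delta)q}.
\]
So $X\ge nt/((1-\delta)q)$, except with probability at most $e^{-\delta^2\E X/8}$. On that event BH rejects every P-value that is at most $t$. \qed

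\end{document}
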